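# A Differentially Private Sublinear-Time fPTAS for the Minimum Enclosing Ball Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

How much of its input must a differentially private algorithm read in order to approximate the Minimum Enclosing Ball (MEB) of $n$ points in $\mathbb R^d$? The $\rho$-zCDP algorithm of Mahpud and Sheffet finds a $(1+\gamma)$-approximation that misses $\tilde O(\frac{\sqrt d}{\gamma\sqrt\rho})$ points, using $\tilde O(nd/\gamma^2)$ arithmetic operations. For $d\ge\gamma^{-2}$ we obtain the same guarantee in time $\tilde O(n\sqrt{\rho d}/\gamma^2)$, with no preprocessing and no starting point. More generally, for constant $\gamma$ and any larger allowance $\Delta$ of uncovered points, our time is $\tilde O(nd/\Delta)$, which is optimal even without privacy. If the norms of the points are given and are comparable to the optimal radius, the time drops to $\tilde O(d+\frac n\Delta\sqrt{d/\rho})$. For $\rho\geq 1/d$ we show that this too is optimal for private algorithms, and that a private algorithm which reads whole points needs time $\tilde\Omega(\frac{nd}{\Delta}\sqrt{d/\rho})$.

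## 1 Introduction and Related Work

The Minimum Enclosing Ball of a set $P$ of $n$ points in $\mathbb R^d$ is the smallest ball $B(\theta_{opt},r_{opt})$ containing $P$. One point can move this ball arbitrarily, so a differentially private (DP) algorithm is allowed to leave some number $\Delta$ of points uncovered. After the approximations of [NSV16, NS18] and the PTAS of [GKM20], Mahpud and Sheffet [MS22] gave a $\rho$-zCDP fPTAS with radius $(1+\gamma)r_{opt}$ and $\Delta=\tilde O(\frac{\sqrt d}{\gamma\sqrt\rho})$. It repeatedly moves the center toward a noisy mean of the uncovered points, making $\tilde O(\gamma^{-2})$ passes over the $nd$ entries of the input.

Permission to miss $\Delta$ points is also what enables sublinear-time algorithms. Without privacy, and for constant $\gamma$, a sample of about $n/\Delta$ points suffices (see [ADPR03]), which takes time $\tilde O(nd/\Delta)$. We ask whether *the same $\Delta$ points can pay for both privacy and speed*.

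There is reason to doubt it. Such a sample contains only a handful of the uncovered points, whereas a private mean needs about $\sqrt{d/\rho}$ of them. Moreover, deciding whether a point is uncovered may require all of its coordinates. Blocki et al. [BFGM25] show that this kind of obstacle can be fatal. By secret-sharing each record, they construct a problem that has a private algorithm and a sublinear algorithm, but essentially no algorithm that is both.

**Our Contribution and Organization.** We show that for the MEB the answer is yes. There is a threshold $\Delta_0=\tilde O(\frac{\sqrt d}{\gamma\sqrt\rho})$ such that for every $\Delta\ge\Delta_0$, a private $(1+\gamma)$-approximation missing $\Delta$ points can be found in time $\tilde O(\frac{nd}{\gamma^3\Delta})$. (An extra $1/\gamma$ appears if $d<\gamma^{-2}$.) To our knowledge, this is the first private algorithm with the utility of [MS22] that does not read its whole input.

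The table summarizes the running times of private algorithms, for constant $\gamma\le\frac14$, $\rho\ge1/d$ and $4\Delta_0\le\Delta\le n/4$.

| Access to the input | General $\Delta$ | $\Delta=\Theta(\Delta_0)$ | Source |
|---|---|---|---|
| whole points | $\tilde\Omega(\frac{nd}\Delta\sqrt{d/\rho})$ | $\tilde\Theta(nd)$ | Theorem 5.2, [MS22] |
| single entries | $\tilde\Theta(\frac{nd}\Delta)$ | $\tilde\Theta(n\sqrt{\rho d})$ | Theorems 4.6, 5.1 |
| entries and norms of size $O(r_{opt})$ | $\tilde\Theta(d+\frac n\Delta\sqrt{d/\rho})$ | $\tilde\Theta(n+d)$ | Theorems 4.7, 5.2 |

The main idea is to average the uncovered points without identifying them. We show that the sum of *any* subset of $P$ is close to a weighted sum of all of $P$, in which each weight is a simple function of $\tilde O(1/\gamma)$ coordinates of its point. We call such a weight function a *junta*. It has a short description, so it can be learned privately from the few points that we can afford to read in full.

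We then estimate each coordinate of the weighted sum from its own secret sample of points. Here a second obstacle appears: we cannot clip the norm of a point that we have not read. We replace clipping by a randomized test, under which a point's chance of being used decays faster than its influence grows.

Section 2 gives preliminaries and Section 3 the non-private ingredients. Section 4 gives the private algorithms, Section 5 the lower bounds, and Section 6 open problems.

**Comparison with the Sampling Baselines.** Clarkson, Hazan and Woodruff [CHW12] approximate the MEB non-privately, with additive error, in time $\tilde O(n/\gamma^2+d/\gamma)$, provided that the norms are known. Their clipped $\ell_2$-sampling estimator underlies Claim 3.3, and Theorem 4.7 is a private analogue of their result.

Amplifying privacy by sampling is classical [KLNRS11], and [FRR20] use a fresh sample per query to save time. Chen et al. [CSÖK23] sample coordinates to save communication in private mean estimation, and [BFGM25] observe that spreading reads across records lowers sensitivity. For Euclidean data, however, [CSÖK23] first compute a Kashin representation of each vector, which reads all of it. We instead group entries by magnitude and apply thresholding, as in [DJ94].

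Our junta is built by the boosting argument familiar from regularity and multiaccuracy theorems [TTV09, HKRR18], made private as in [HLM12]. What we add is that one-coordinate tests control the Euclidean error relative to the size of a small subset, and that this removes the need to read the points.

## 2 Preliminaries

**Notation.** The input is an $n\times d$ matrix with rows $x_1,\dots,x_n\in\{-G,\dots,G\}^d$. Reading an entry, an operation on reals, and a draw from a standard one-dimensional distribution each cost one unit. A *$q$-sample* includes each row independently with probability $q$. It can be generated in expected time $O(1+qn)$ by geometric skips.

Let $\gamma,\beta,\rho\in(0,1)$. For sufficiently large absolute constants $C_0,C_1,C_2$, chosen in this order, set
$$L=\Big\lceil C_0\ln\frac{2ndG}{\gamma\beta}\Big\rceil,\qquad \alpha=\frac{\sqrt\gamma}{12},\qquad q=\frac{C_1L^3}{\alpha^2\Delta},\qquad \Delta_0=\frac{C_2L^5\sqrt d}{\gamma\sqrt\rho}.$$
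Our algorithms assume $\Delta_0\le\Delta\le n$, so that $1/n\le q\le1$. The notation $\tilde O,\tilde\Omega,\tilde\Theta$ hides powers of $L$.

We write *w.h.p.* for "with probability $1-\mathrm{poly}(n,d,L,1/\gamma)\,e^{-L}$, conditioned on the past." We use polynomially many such events, so they hold together with probability at least $1-\beta$.

**Concentration.** We use four standard facts.

* **(C1)** If $X$ is a sum of independent $[0,1]$-valued variables and $\mathbb EX=\mu$, then $\Pr[X\ge2\mu+L]\le e^{-L}$ and $\Pr[X\le t]\le e^{t-\mu/2}$.
* **(C2)** If $Q$ is a $p$-sample, $\lambda>0$ and $\lambda|s_i|\le1$ for all $i$, then w.h.p.
$$\Big|\frac1p\sum_{i\in Q}s_i-\sum_is_i\Big|\le\lambda\sum_is_i^2+\frac L{\lambda p}.$$
This is Chernoff's method with $e^a\le1+a+a^2$ for $|a|\le1$.
* **(C3)** If $\xi_k$ are independent mean-zero vectors with $\|\xi_k\|\le b$ and $\sum_k\mathbb E\|\xi_k\|^2\le\sigma^2$, then w.h.p. $\|\sum_k\xi_k\|=O(\sigma\sqrt L+bL)$ [Pin94].
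* **(C4)** A Laplace variable of scale $t$ satisfies $|\mathrm{Lap}(t)|\le Lt$ w.h.p.

**Differential Privacy.** Two inputs are neighbors if they differ in one row. An algorithm is $\rho$-zCDP if its output distributions on neighbors have Rényi divergence $D_\omega\le\omega\rho$ for all $\omega>1$. The internal randomness and the locations read are not part of the output. We use the following facts from [BS16].

* The parameters $\rho$ add under adaptive composition.
* On inputs differing in $k$ rows, $D_\omega\le\omega k^2\rho$.
* Two distributions whose densities agree within a factor $e^{\pm\epsilon}$ satisfy $D_\omega\le\omega\epsilon^2/2$.
* $\rho$-zCDP implies $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-DP.

**Lemma 2.1.** *Suppose that adding a row $x$ to any input of a mechanism changes its output density by a factor within $e^{\pm a_x}$, where $a_x\le1$. Run the mechanism on a sample that includes each row $x$ independently with probability $q_x$. Then replacing a row $x$ by $x'$ gives*
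$$D_\omega\le4\omega\,(q_x^2a_x^2+q_{x'}^2a_{x'}^2).$$
*For adding or removing $x$, the same holds without the second term.*

*Proof.* Let $f$ be the output density when $x$ is absent. With $x$ present the density is $(1-q_x)f+q_xf'$, where $f'/f\in[e^{-a_x},e^{a_x}]$. Its ratio to $f$ lies in $[e^{-q_xa_x},e^{2q_xa_x}]$, by convexity and by $e^a-1\le2a$ on $[0,1]$. Now apply the third fact with $\epsilon=2(q_xa_x+q_{x'}a_{x'})$. ∎

## 3 A Non-Private Junta for the Uncovered Points

Let $z_1,\dots,z_n$ lie in the unit ball, let $y_i\in\{0,1\}$ mark an arbitrary subset, and let $N=\sum_iy_i\ge1$. Set
$$\eta=\frac\alpha{20L},\qquad\kappa=\frac{\alpha^2}{100L}.$$
Write $\mathrm{clip}(a)$ for the projection of $a$ onto $[-1,1]$. A *ramp* is one of the $O(dL)$ functions
$$\phi(z)=\mathrm{clip}\big(\pm2^k\eta\,z(j)\big),\qquad j\in[d],\quad k\in\mathbb Z,\quad0\le k\le\log_2(4\sqrt d),$$
where $z(j)$ is the $j$th coordinate. A *junta of size $m$* is a function $w=1/(1+e^{-F})$, where $F$ equals $-\ln n$ plus a sum of $m$ ramps. Evaluating it takes time $O(1+m)$. We abbreviate $w_i=w(z_i)$.

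**Theorem 3.1.** *Some junta of size at most $50L^2/\alpha^2$ satisfies*
$$\sum_iw_i\le LN\qquad\text{and}\qquad\Big\|\sum_i(y_i-w_i)z_i\Big\|\le\alpha N.\tag{1}$$

The proof greedily decreases the logistic loss
$$\Phi(F)=\sum_i\Big(\ln\big(1+e^{F(z_i)}\big)-y_iF(z_i)\Big),$$
whose summands are nonnegative. At $F\equiv-\ln n$ its value is $\Phi_0\le1+N\ln n<LN$. For the current junta, define
$$H=\sum_i(y_i+w_i),\qquad A(\phi)=\sum_i(y_i-w_i)\phi(z_i),\qquad V(\phi)=\sum_i(y_i+w_i)\phi(z_i)^2.$$

**Claim 3.2.** *Adding a ramp $\phi$ to $F$ decreases $\Phi$ by at least $A(\phi)-V(\phi)$. If $\Phi(F)\le\Phi_0$, then $H\le LN$.*

**Claim 3.3.** *If $H\le LN$ and $\|\sum_i(y_i-w_i)z_i\|>\alpha N$, then some ramp has $A(\phi)-3V(\phi)>2\kappa N$.*

*Proof of Theorem 3.1.* Start from $F\equiv-\ln n$. While the second inequality of (1) fails, add the ramp given by Claim 3.3. By Claim 3.2, each step decreases $\Phi$ by more than $2\kappa N$ and preserves $H\le LN$. So there are at most $L/(2\kappa)=50L^2/\alpha^2$ steps. ∎

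*Proof of Claim 3.2.* For $|\phi|\le1$,
$$\ln(1+e^{F+\phi})-\ln(1+e^F)=\ln\big(1+w(e^\phi-1)\big)\le w(\phi+\phi^2).$$
Summing over the rows gives the first statement. When $y_i=0$, the $i$th summand of $\Phi$ is $-\ln(1-w_i)\ge w_i$. Hence $H\le2N+\Phi(F)\le(3+\ln n)N\le LN$. ∎

*Proof of Claim 3.3.* Let $g=\sum_i(y_i-w_i)z_i$ and $u=g/\|g\|$. Let $J=\{j:|u_j|\ge\frac1{2\sqrt d}\}$, so that $\sum_{j\in J}u_j^2\ge\frac34$. For $j\in J$, choose the integer $k_j$ with $1\le2^{k_j}|u_j|<2$, and put
$$b_j=\mathrm{sign}(u_j)\,2^{k_j}\eta,\qquad\phi_j(z)=\mathrm{clip}(b_jz(j)),\qquad p_j=2^{-k_j}|u_j|.$$
Each $\phi_j$ is a ramp. Moreover $p_j\le u_j^2$, $\ p_jb_j=\eta u_j$, and $p_jb_j^2\le2\eta^2$.

Since $|\mathrm{clip}(a)-a|\le a^2/4$, every $z$ in the unit ball satisfies
$$\Big|\sum_{j\in J}p_j\phi_j(z)-\eta\sum_{j\in J}u_jz(j)\Big|\le\frac{\eta^2}2,\qquad\sum_{j\in J}p_j\phi_j(z)^2\le2\eta^2.$$
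Summing over the rows and using $|y_i-w_i|\le y_i+w_i$, we get
$$\sum_{j\in J}p_j\big(A(\phi_j)-3V(\phi_j)\big)\ge\frac34\eta\|g\|-\frac{13}2\eta^2H\ge\frac{15-6.5}{400}\cdot\frac{\alpha^2N}L>2\kappa N.$$
As $\sum_jp_j\le1$, one of the $\phi_j$ is as required. ∎

### 3.1 The Noisy Update Step

We use the update of [MS22], but only with points that are uncovered by a margin. This reduces the number of iterations to $\tilde O(1/\gamma)$, the rate familiar from core-set algorithms [BC03], and tolerates an error of order $\sqrt\gamma\,r$.

**Lemma 3.4.** *Let $r>0$ and $r\ge r_{opt}$, and suppose $\|\theta-\theta_{opt}\|\le2r$. Let $\mu$ be the mean of a nonempty set of points $x\in P$, each with $\|x-\theta\|^2>(1+\gamma)r^2$. Suppose $\|v-(\mu-\theta)\|\le6\alpha r$ and $h\in[\frac\gamma{192},\frac\gamma{64}]$. Then $\Psi(\theta)=\|\theta-\theta_{opt}\|^2+\gamma r^2$ satisfies*
$$\Psi(\theta+hv)\le\Big(1-\frac\gamma{768}\Big)\Psi(\theta).$$

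*Proof.* Let $u=\theta_{opt}-\theta$ and $\Psi=\Psi(\theta)$. For each point $x$ of the set, expanding $\|(x-\theta)-u\|^2\le r^2$ gives $\langle x-\theta,u\rangle\ge\Psi/2$. Also $6\alpha r\|u\|=\frac12\sqrt\gamma\,r\|u\|\le\Psi/4$. Therefore $\langle v,u\rangle\ge\Psi/4$. Since $\|v\|\le3r+6\alpha r\le4r$ and $16h\le\gamma/4$,
$$\|u-hv\|^2\le\|u\|^2-\frac h2\Psi+16h^2r^2\le\|u\|^2-\frac h4\Psi.\qquad∎$$

Such steps keep $\|\theta-\theta_{opt}\|\le2r$, so $\gamma r^2\le\Psi\le5r^2$ throughout. Hence there cannot be
$$K=\Big\lfloor\frac{768}\gamma\ln\frac5\gamma\Big\rfloor+1$$
consecutive steps.

## 4 A Differentially Private Sublinear-Time fPTAS

Every sample below is drawn afresh. For a set $U$ of rows defined by a predicate, and a parameter $D\ge\Delta_0$, the procedure $\mathrm{Count}(U,D)$ draws a $p$-sample $Q$ with $p=72L/D$ and returns
$$\tilde N=\frac{|Q\cap U|+\mathrm{Lap}(1)}p.$$
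It evaluates the predicate only on $Q$. By (C2) with $\lambda=\frac18$ and (C4), w.h.p.
$$|\tilde N-N|\le\frac{N+D}8,\qquad\text{where }N=|U|.\tag{2}$$
In particular,
$$\tilde N<\frac D2\ \Rightarrow\ N<D,\qquad\qquad\tilde N\ge\frac D2\ \Rightarrow\ N\ge\frac D3\ \text{ and }\ \frac23\le\frac N{\tilde N}\le2.\tag{3}$$

> **Algorithm 1: Sublinear DP-MEB**
>
> 1. For each $j\in[d]$, set $lo=-G-1$ and $hi=G$. While $hi-lo>1$, let $c=\lfloor(lo+hi)/2\rfloor$; set $hi=c$ if $\mathrm{Count}(\{i:x_{ij}\le c\},n)\ge n/2$, and set $lo=c$ otherwise. Finally set $\theta_0(j)=hi$.
> 2. If $\mathrm{Count}(\{i:x_i\ne\theta_0\},\Delta)<\Delta/2$, return $B(\theta_0,0)$.
> 3. Consider the radii $r_k=\frac12(1+\gamma)^{k/2}$, from $k=0$ to the first $k$ with $r_k\ge G\sqrt d$. Binary-search over them with $\mathrm{Refine}(r_k)$, moving up after $\bot$ and down otherwise.
> 4. Return the smallest ball found, or $B(0,G\sqrt d)$ if there is none.

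> **Algorithm 2: Refine$(r)$**
>
> Set $\theta=\theta_0$. Repeat the following $K$ times, and then return $\bot$.
>
> 1. Let $U=\{i:\|x_i-\theta\|^2>(1+\gamma)r^2\}$, $\ y_i=\mathbf 1[i\in U]$ and $z_i=\frac{x_i-\theta}{3r}$. These are computed only on demand.
> 2. Let $\tilde N=\mathrm{Count}(U,\Delta)$. If $\tilde N<\Delta/2$, return $B(\theta,\sqrt{1+\gamma}\,r)$.
> 3. If $d\ge\gamma^{-2}$, obtain $w$ from Junta. Otherwise use $w_i=y_i$.
> 4. Update $\theta\leftarrow\theta+\frac\gamma{128}\cdot\frac{3r}{\tilde N}\,\mathrm{Sum}(w)$.

> **Algorithm 3: Junta**
>
> Set $F\equiv-\ln n$, and let $w=1/(1+e^{-F})$ throughout. Repeat the following at most $T=\lceil4L/\kappa\rceil$ times, and then return $w$.
>
> 1. Draw a $q$-sample $Q$ and read its rows in full.
> 2. For each ramp $\phi$, and for an extra candidate $\mathsf{stop}$, define the scores
> $$s_\phi(i)=(y_i-w_i)\phi(z_i)-2(y_i+w_i)\phi(z_i)^2,\qquad s_{\mathsf{stop}}(i)=\kappa y_i.$$
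> 3. Select a candidate $c$ with probability proportional to $\exp\big(\frac1{10}\sum_{i\in Q}s_c(i)\big)$, as in [MT07].
> 4. If $c=\mathsf{stop}$, return $w$. Otherwise add the ramp $c$ to $F$.

> **Algorithm 4: Sum$(w)$**
>
> Write $v_{ij}=w_iz_i(j)$, and let $t_\ell=\frac{2^\ell}{\alpha\sqrt d}$ for $0\le\ell\le\lceil\log_2\sqrt d\rceil$. The *level* of $v_{ij}$ is the least $\ell$ with $|v_{ij}|\le t_\ell$. An entry with no level is ignored. Let $a_{ij}=\min\{1,|v_{ij}|/t_0\}$ and $\tau=\lceil L/\alpha^2\rceil$.
>
> Independently for each column $j$:
>
> 1. Draw a $q$-sample $Q_j$.
> 2. For each $i\in Q_j$, draw fresh uniform columns $j_1,\dots,j_\tau$. Discard $i$ from $Q_j$ if $\sum_ka_{ij_k}^2>5L$.
> 3. For each $\ell$, let $S_{j\ell}$ be the sum of the level-$\ell$ entries $v_{ij}$ with $i\in Q_j$. Set $Y_{j\ell}=S_{j\ell}+\mathrm{Lap}(t_\ell)$, and replace it by $0$ if $|Y_{j\ell}|\le2Lt_\ell$.
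> 4. Output $\frac1q\sum_\ell Y_{j\ell}$ as coordinate $j$.

### 4.1 Privacy Analysis

This subsection makes no assumption on the norms of the $z_i$. The center, the radius and the junta are outputs of earlier steps. So within each step, the values $y_i,z_i,w_i$ are fixed functions of $x_i$.

**Lemma 4.1.** *Sum is $160\,q^2\alpha^2d$-zCDP.*

*Proof.* Let $\pi_i$ be the probability that row $i$ passes the test in step 2. The mean of its test statistic is $\mu_i=\frac\tau d\sum_ja_{ij}^2$. If $\mu_i>20L$, then (C1) gives $\pi_i\le e^{5L-\mu_i/2}\le e^{-\mu_i/4}$, so $\pi_i^2\mu_i\le1$. Thus $\pi_i^2\mu_i\le20L$ in all cases, and every possible row satisfies
$$\pi_i^2\sum_ja_{ij}^2\le\frac{20Ld}\tau\le20\alpha^2d.\tag{4}$$

Row $i$ reaches step 3 of column $j$ with probability $q\pi_i$, independently over all pairs $(i,j)$. There it shifts at most one Laplace variable. That variable has scale $t_\ell\ge t_0$, and the shift is $|v_{ij}|\le t_\ell$. So the density changes by a factor within $e^{\pm a_{ij}}$.

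Apply Lemma 2.1 to each column. The columns are independent, so their divergences add. Using (4) for both the old row and its replacement, the total is at most $4\omega q^2\cdot40\alpha^2d$. ∎

**Corollary 4.2.** *Algorithm 1 is $\rho$-zCDP.*

*Proof.* The binary search makes $O(L)$ calls to Refine, for a total of $O(L^2/\gamma)$ iterations. There are $O(dL+L^2/\gamma)$ calls to Count, and by Lemma 2.1 each is $O(L^2/\Delta^2)$-zCDP.

In Junta, $|s_c(i)|\le5$, so adding a row to $Q$ changes each selection probability by a factor within $e^{\pm1}$. By Lemma 2.1, Junta is $8Tq^2$-zCDP. It runs only when $1/\gamma\le\gamma d$, so this is $O(L^2\gamma dq^2)$. Lemma 4.1 gives $O(\gamma dq^2)$ for Sum.

The total over all steps is
$$O(L^4dq^2)=O\Big(\frac{L^{10}d}{\gamma^2\Delta^2}\Big),$$
which is at most $\rho$ when $\Delta\ge\Delta_0$. ∎

### 4.2 Utility Analysis

**Lemma 4.3.** *W.h.p., $\|\theta_0-\theta_{opt}\|\le2r_{opt}$.*

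*Proof.* By (2), every count in step 1 has error at most $n/4$. So at least $n/4$ rows have $x_{ij}\le\theta_0(j)$, and at least $n/4$ have $x_{ij}\ge\theta_0(j)$. In one of these two groups, every row has $|x_{ij}-\theta_{opt}(j)|\ge|\theta_0(j)-\theta_{opt}(j)|$. Summing over $j$,
$$\|\theta_0-\theta_{opt}\|^2\le\frac4n\sum_i\|x_i-\theta_{opt}\|^2\le4r_{opt}^2.\qquad∎$$

**Lemma 4.4.** *If all $\|z_i\|\le1$ and $N=\sum_iy_i\ge\Delta/3$, then w.h.p. the output of Junta satisfies (1).*

*Proof.* Fix a round, and let $\hat S_c=\frac1q\sum_{i\in Q}s_c(i)$. For a ramp $\phi$ we have $\sum_is_\phi(i)=A(\phi)-2V(\phi)$. Also $|s_\phi(i)|\le3(y_i+w_i)|\phi(z_i)|$, so $\sum_is_\phi(i)^2\le18V(\phi)$.

Apply (C2) to each $s_\phi$ with $\lambda=\frac1{18}$, and to $y$ with $\lambda=\frac12$. W.h.p., for all ramps $\phi$,
$$A(\phi)-3V(\phi)-\frac{18L}q\le\hat S_\phi\le A(\phi)-V(\phi)+\frac{18L}q,\qquad|\hat S_{\mathsf{stop}}-\kappa N|\le\frac{\kappa N}2+\frac{2L}q.$$
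There are at most $e^L$ candidates, so w.h.p. the selected one has $\hat S_c$ within $20L/q$ of the maximum. Since $N\ge\Delta/3$, the choice of $q$ gives $40L/q\le\kappa N/4$. Consequently:

* If a ramp $\phi$ is selected, then $A(\phi)-V(\phi)\ge\frac{\kappa N}2-\frac{40L}q\ge\frac{\kappa N}4$.
* If $\mathsf{stop}$ is selected, then every ramp has $A(\phi)-3V(\phi)\le\frac{3\kappa N}2+\frac{40L}q\le2\kappa N$.

By Claim 3.2, every selected ramp decreases $\Phi$ by at least $\kappa N/4$, and $H\le LN$ throughout. Since $\Phi_0<LN$, the candidate $\mathsf{stop}$ is selected within $T$ rounds. At that point Claim 3.3 gives (1). ∎

**Lemma 4.5.** *If all $\|z_i\|\le1$, and $W=\sum_iw_i\le LN$ for some $N\ge\Delta/3$, then w.h.p.*
$$\Big\|\mathrm{Sum}(w)-\sum_iw_iz_i\Big\|\le\alpha N.$$

*Proof.* Here $\sum_ja_{ij}^2\le t_0^{-2}=\alpha^2d$, so each test statistic has mean at most $\tau\alpha^2\le2L$. By (C1), w.h.p. no row is discarded. By a union bound, it therefore suffices to analyze the procedure without step 2. Every entry has a level, because $|v_{ij}|\le1$. Also $\sum_{i,j}v_{ij}^2\le W$.

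*Sampling error.* Apply (C3) to the vectors $(\mathbf 1[i\in Q_j]/q-1)\,v_{ij}e_j$, where $e_j$ is the $j$th basis vector. The vector with coordinates $\frac1q\sum_\ell S_{j\ell}$ is then within $O(\sqrt{WL/q}+L/q)$ of $\sum_iw_iz_i$.

*Noise and thresholding.* Let $\delta_{j\ell}=|Y_{j\ell}-S_{j\ell}|$ after thresholding. By (C4), each noise term is at most $Lt_\ell$ in absolute value. If $Y_{j\ell}$ was zeroed, then $\delta_{j\ell}=|S_{j\ell}|\le3Lt_\ell$. Otherwise $\delta_{j\ell}\le Lt_\ell\le|S_{j\ell}|$. In both cases,
$$\delta_{j\ell}\le\min\{|S_{j\ell}|,\,3Lt_\ell\}.$$

The errors at level $0$ thus have total norm at most $3Lt_0\sqrt d=3L/\alpha$.

An entry of level $\ell\ge1$ satisfies $t_\ell|v_{ij}|\le2v_{ij}^2$. Hence, using (C1) in the last step,
$$\sum_j\sum_{\ell\ge1}\delta_{j\ell}^2\le\sum_j\sum_{\ell\ge1}3Lt_\ell|S_{j\ell}|\le6L\sum_j\sum_{i\in Q_j}v_{ij}^2\le6L(2qW+L).$$
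There are at most $L$ levels. By Cauchy–Schwarz, the errors at levels $\ell\geq1$ have total norm at most $L\sqrt{6(2qW+L)}$.

Dividing these two bounds by $q$ and adding the sampling error gives
$$O\Big(L\sqrt{\frac Wq}+\frac{L^{3/2}}{\alpha q}\Big).$$
Since $W\le LN$ and $qN\ge C_1L^3/(3\alpha^2)$, this is at most $\alpha N$ for large $C_1$. ∎

**Theorem 4.6.** *For every $\Delta_0\le\Delta\le n$, Algorithm 1 is $\rho$-zCDP. With probability at least $1-\beta$, it returns a ball of radius at most $(1+\gamma)r_{opt}$ that leaves at most $\Delta$ points uncovered. Its expected running time is $\tilde O(\frac{nd}{\gamma^3\Delta})$ if $d\ge\gamma^{-2}$, and $\tilde O(\frac{nd}{\gamma^4\Delta})$ otherwise.*

*Proof.* Privacy is Corollary 4.2.

*Coverage.* By (3), any ball returned after a count misses fewer than $\Delta$ points. This holds also when $r<r_{opt}$.

*Radius.* Consider a call to Refine with $r\ge r_{opt}$, and an iteration that starts with $\|\theta-\theta_{opt}\|\le2r$. The first iteration does so by Lemma 4.3. Then all $\|z_i\|\le1$.

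If the iteration does not return, (3) gives $N=|U|\ge\Delta/3$ and $N/\tilde N\in[\frac23,2]$. The weights satisfy (1), either by Lemma 4.4 or trivially when $w=y$. By Lemma 4.5,
$$\Big\|\mathrm{Sum}(w)-\sum_{i\in U}z_i\Big\|\le2\alpha N.$$
So the update is a step of Lemma 3.4, with $v=\frac{3r}N\mathrm{Sum}(w)$ and $h=\frac\gamma{128}\cdot\frac N{\tilde N}$. There cannot be $K$ such steps, so the call returns a ball.

If $r_{opt}=0$, then $\theta_0=\theta_{opt}$ and step 2 of Algorithm 1 returns. Otherwise $r_{opt}\ge\frac12$. All calls with $r_k\ge r_{opt}$ succeed, so the binary search finds a successful $r_k\le\sqrt{1+\gamma}\,r_{opt}$. Its ball has radius at most $(1+\gamma)r_{opt}$.

*Time.* Step 1 of Algorithm 1 reads one entry per sampled row, and takes time $\tilde O(d)$. Each later Count takes time $\tilde O(nd/\Delta)$.

Let $d\ge\gamma^{-2}$. Then Junta takes time $O(T\cdot qn(dL+T))=\tilde O(qnd/\gamma)$. Sum samples $qnd$ entries in expectation. It spends time $O(T+\tau)$ on each, to evaluate $w_i$ and run the test, so it too takes time $\tilde O(qnd/\gamma)$. Over $\tilde O(1/\gamma)$ iterations the total is
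$$\tilde O\Big(\frac{qnd}{\gamma^2}\Big)=\tilde O\Big(\frac{nd}{\gamma^3\Delta}\Big).$$
If $d<\gamma^{-2}$, evaluating $w_i=y_i$ costs $O(\gamma^{-2})$ in place of $O(T)$. ∎

### 4.3 Application: Points with Known Norms

Suppose now, as in [CHW12], that each row also stores its norm. This holds automatically for unit vectors. The uncovered points can then be recognized cheaply, and no junta is needed.

**Theorem 4.7.** *Suppose that $\|x_i\|$ can be read at unit cost, that a number $R>0$ is given, and that $4\Delta_0\le\Delta\le n$. There is a $\rho$-zCDP algorithm with the following guarantee. If $P\subset B(0,R)$ and $R\le10r_{opt}$, then with probability at least $1-\beta$ it returns a ball of radius at most $(1+2\gamma)r_{opt}$ that misses at most $\Delta$ points, in time*
$$\tilde O\Big(\frac1{\gamma^3}\Big(d+\frac{n\Delta_0}\Delta\Big)\Big).$$

*Proof.* Compute $\theta_0$ as before. Binary-search over the radii $\frac R{10}(1+\gamma)^{k/2}$, up to the first that is at least $R$. Replace each iteration of Refine by the following.

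1. If $\|\theta\|>3R$, return $\bot$. Otherwise draw a $(4\Delta_0/\Delta)$-sample.
2. For each sampled $x$, estimate $\|x-\theta\|^2$ within $\gamma r^2$, as described below. Let $U'$ list the sampled rows whose estimate exceeds $(1+2\gamma)r^2$.
3. Let $\tilde N=\mathrm{Count}(U',\Delta_0)$. If $\tilde N<\Delta_0/2$, return $B(\theta,\sqrt{1+3\gamma}\,r)$.
4. Update $\theta$ as before, running Sum on the list $U'$ with $w\equiv1$ and with $2\tilde N$ in place of $\Delta$.

In step 2 only $\langle x,\theta\rangle$ is unknown, and we may assume $\theta\ne0$. Following [CHW12], draw $j$ with probability $\theta(j)^2/\|\theta\|^2$. Then $\|\theta\|^2x(j)/\theta(j)$ is an unbiased estimate with variance at most $\|\theta\|^2\|x\|^2=O(r^4)$. A median of means of $O(L/\gamma^2)$ such draws is accurate enough w.h.p.

*Privacy.* Fix the randomness of steps 1 and 2 separately for each row index. On neighboring inputs, the lists $U'$ then differ by adding, removing or replacing one row. Since $2\tilde N\ge\Delta_0$ in step 4, the accounting of Corollary 4.2 applies with $\Delta_0$ in place of $\Delta$.

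*Coverage.* The list $U'$ contains every sampled point outside $B(\theta,\sqrt{1+3\gamma}\,r)$. If $P$ has more than $\Delta$ points outside this ball, then (C1) gives $|U'|>\Delta_0$ w.h.p. By (3), step 3 then does not return.

*Radius.* Every point of $U'$ has $\|x-\theta\|^2>(1+\gamma)r^2$, and in step 4 we have $|U'|\ge2\tilde N/3$. So for $r\ge r_{opt}$, Lemmas 4.5 and 3.4 apply as in Theorem 4.6. In particular $\|\theta\|\le\|\theta_{opt}\|+2r_{opt}\le3R$ throughout, and the call succeeds. The final radius is at most $\sqrt{(1+3\gamma)(1+\gamma)}\,r_{opt}\le(1+2\gamma)r_{opt}$.

*Time.* W.h.p., steps 1–3 take time $\tilde O(d+\frac{n\Delta_0}{\gamma^2\Delta})$. Since $|U'|\le2\tilde N$, Sum samples $\tilde O(d/\gamma)$ entries and spends time $\tilde O(1/\gamma)$ on each. There are $\tilde O(1/\gamma)$ iterations. ∎

## 5 Lower Bounds

In this section $\Delta$ is any integer with $1\le\Delta\le n/4$, and $G\ge4$. Call an algorithm *accurate* if on every input, with probability at least $2/3$, it returns a ball of radius at most $\frac32r_{opt}$ that misses at most $\Delta$ points.

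The first bound is the standard planted-entry argument (cf. [CHW12]). It shows that for constant $\gamma$, Theorem 4.6 is optimal up to logarithmic factors.

**Theorem 5.1.** *Every accurate algorithm, private or not, reads $\Omega(nd/\Delta)$ entries in expectation on some input.*

*Proof.* Split the rows evenly between $e_1$ and $-e_1$, and let $m$ be the expected number of reads on this input. A correct answer contains both points and has radius at most $\frac32$, so it lies inside $B(0,3)$.

Now choose $\Delta+1$ random rows, and overwrite one random entry of each by $4$. No ball inside $B(0,3)$ is correct for the new input. With the same coins, the two executions differ with probability at most $m(\Delta+1)/(nd)$. This probability must be at least $1/3$. ∎

The second bound shows that a private algorithm must look at many different rows, however little it reads of each.

**Theorem 5.2.** *For $d\ge22$, every accurate $\rho$-zCDP algorithm accesses*
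$$\Omega\Big(\frac n\Delta\min\Big\{\sqrt{\frac d\rho},\ \frac d{\log n}\Big\}\Big)$$
*distinct rows in expectation on some input. This holds even if each access reveals the entire row.*

*Proof.* For $v\in\{\pm1\}^d$ and $S\subseteq[n]$, let $P_{v,S}$ have rows equal to $v$ on $S$ and to $0$ elsewhere. Let $E_v$ be the event that the output ball contains $v$ and has radius at most $\frac34\sqrt d$.

*Choosing $v$.* If $\|v-\theta\|\le\frac34\sqrt d$, then $\theta\ne0$ and
$$\langle v,\theta\rangle\ge\frac12\Big(\frac{7d}{16}+\|\theta\|^2\Big)\ge\frac{\sqrt{7d}}4\|\theta\|.$$
For fixed $\theta$, Hoeffding's inequality bounds the fraction of such $v$ by $e^{-7d/32}\le e^{-d/5}$. By averaging, we can fix a $v$ for which $E_v$ has probability $p_0\le e^{-d/5}$ on the all-zero input.

*Few copies of $v$ are seen.* Suppose that the algorithm accesses at most $m$ rows in expectation on every input. Run it on $P_{v,S}$ for a uniformly random $S$ of size $\Delta+1$. Here $r_{opt}=\sqrt d/2$, so $E_v$ has probability at least $2/3$.

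For every $t$, by symmetry, the probability that a $t$th distinct row is accessed and lies in $S$ is at most $(\Delta+1)/n$. Apply Markov's inequality to the number of accessed rows, and then to the number of rows of $S$ among the first $6m$ of them. With probability at least $2/3$, the set $S'$ of accessed rows of $S$ has size at most
$$k=\Big\lfloor\frac{36m(\Delta+1)}n\Big\rfloor.$$
Thus $E_v$ and $|S'|\le k$ hold together with probability at least $1/3$.

*Group privacy.* With the same coins, the execution on $P_{v,S'}$ is identical to the execution on $P_{v,S}$. There are at most $(n+1)^k$ sets of size at most $k$. By a union bound, there is one fixed such set $S'$ for which $E_v$ has probability $p_1\ge\frac1{3(n+1)^k}$ on $P_{v,S'}$.

This input differs from the all-zero input in at most $k$ rows, so $D_2\le2k^2\rho$. Cauchy–Schwarz gives $p_1^2\le p_0e^{2k^2\rho}$, and therefore
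$$\frac d5\le2k^2\rho+2k\ln(n+1)+2\ln3.$$
Since $2\ln3\le d/10$, we get $k\ge\min\big\{\sqrt{\frac d{40\rho}},\frac d{40\ln(n+1)}\big\}$, which proves the bound on $m$. ∎

The proof uses accuracy and the access bound only on inputs that satisfy the promise of Theorem 4.7 with $R=\sqrt d$. Writing down a center takes time $d$. So Theorem 4.7 is optimal up to logarithmic factors when $\gamma\le\frac14$ is constant and $\rho\ge1/d$. Charging $d$ for each accessed row gives the first line of the table in Section 1.

## 6 Discussion and Open Problems

At the utility of [MS22], with constant $\gamma$ and $\rho$, a private algorithm must access $\tilde\Omega(n)$ of the points, but needs only $\tilde O(\sqrt d)$ coordinates per point on average. Several questions remain.

Our bounds are not shown to be tight in $\gamma$. Our logarithmic factors are also larger than those of [MS22], and we have not evaluated the algorithm empirically. Our upper bounds carry over to $(\epsilon,\delta)$-DP, but Theorem 5.2 is proved only for zCDP.

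Finally, Algorithms 3 and 4 use nothing about the uncovered points except that membership can be decided from a single row. It would be interesting to know whether they also give optimal running times for the private $1$-cluster and $k$-center problems.
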